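# W[1]-Completeness of Local Sensitivity in Decision Tree Ensembles of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree ensemble (DTE) is *locally sensitive* at an input if its decision can be reversed by moving a prescribed set of $k$ features within a prescribed radius. Deciding this is known to be W[1]-hard and in XP with respect to $k$, and its exact complexity was left open. We show that the problem is W[1]-complete, for depth two and for unbounded depth alike, whenever the leaves have polylogarithmic precision. This covers every fixed floating-point format. For arbitrary rational leaves, the problem is W[1]-complete under randomized reductions and is deterministically equivalent to Sized Subset Sum. We also sharpen the lower bound under the same assumption: with $p$ thresholds per feature, the exponent in the $(p+1)^k$ cost of enumeration cannot be lowered to $o(k)$ unless FPT = W[1]. As applications, we obtain W[1]-completeness for minimum contrastive explanations at polylogarithmic depth, and for the depth and coverage problems for boxes.

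## 1 Introduction

Decision tree ensembles are standard models for tabular data, and they support decisions in areas such as lending and medicine. Before relying on such a decision, one would like to know which features could have changed it. Robustness verification lets all features of a given input move (Kantchelian et al., 2016; Chen et al., 2019). Global sensitivity lets only designated features move, but ranges over all inputs (Ahmad et al., 2025).

Anonymous (2026) introduced *local sensitivity*, in which both the input and the set $\mathcal S$ of movable features are given. The main theorem of that paper says that the problem is W[1]-hard with respect to $k=|\mathcal S|$, already at depth two. Its upper bound is an XP algorithm, REGENUM, and it leaves closing the gap to future work.

The first obstacle to closing the gap is depth. At constant depth, the score of an ensemble is a sum of $k^{O(1)}$ tables of polynomial size, which readily translates into a weighted clique problem. In a deep tree, one leaf can depend on all $k$ features. Finding a point that avoids a long list of such leaves resembles Hitting Set, which is W[2]-complete. The second obstacle is that leaf values are written in binary and can be long.

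In this paper, we show that depth beyond two does not affect the parameterized complexity, and we identify exactly what long leaf values add. Our contributions are:

- **Completeness.** Local sensitivity is W[1]-complete for every depth bound of at least two, and for unbounded depth, when the leaves have polylogarithmic precision (Theorem 7(i)).
- **Arbitrary leaves.** Without a precision bound, the problem is equivalent to Sized Subset Sum, lies in W[2], and has a randomized reduction to Clique with one-sided error (Theorem 7(ii), (iii)).
- **A tight exponent.** Unless FPT = W[1], no algorithm runs in time $\Phi(k)\,p^{o(k)}n^{O(1)}$ for a computable $\Phi$. Here $p$ bounds the number of thresholds per feature and $n$ is the input size (Theorem 2). At polylogarithmic precision the converse also holds (Corollary 8).
- **Applications.** We obtain completeness results for contrastive explanations and for two problems on boxes (Section 6).

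**Related Work.** Leaves of decision trees are axis-parallel boxes, a view used for verification by Chen et al. (2019). Chan (2010) proved that the coverage and depth problems for boxes are W[1]-hard in the dimension. Döring & Tennigkeit (2026) extended the hardness of depth to mixed 2-sided orthants. We are not aware of an earlier proof that these problems belong to W[1].

Sized Subset Sum was shown to be W[1]-hard by Downey & Fellows (1995), and its best unconditional upper bound is W[2] (Lohrey, 2026). Abboud et al. (2014) placed it in W[1] for numbers with $O(k\log n)$ bits; see also Majdoddin (2018). For longer numbers, they gave a randomized reduction to Clique and a conditional derandomization. We use their squaring and hashing techniques. We iterate the squaring step, much as Rankin (1961) iterated Behrend's construction of progression-free sets. We also use the interval decomposition behind the multi-level range searching of Bentley & Maurer (1980), and the reduction from thresholds to exact sums of Vassilevska & Williams (2009).

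Lower bounds on exponents have usually assumed the Exponential Time Hypothesis, whose refutation was announced recently (OpenAI, 2026; Anthropic, 2026). Ours assumes only FPT ≠ W[1]. It has the same form as the bound of Chen et al. (2006) for Hitting Set, and uses the standard idea of spelling a vertex in digits. Koana & Kumabe (2026) prove equivalences with FPT = W[1] for other problems.

## 2 Preliminaries

We write $[P]=\{0,\dots,P-1\}$, and $\mathbf 1[\cdot]$ for an indicator. The symbol $\log$ denotes the binary logarithm. The letter $\Phi$ stands for a computable function that may change between occurrences. An integer has *length at most* $L$ if its absolute value is below $2^L$. Since $y^K\le K!\,e^y$ for $y\ge0$, we have
$$(\log n)^K\le 2^K K!\,n. \tag{1}$$

**Decision Tree Ensemble.** The input space $\mathcal X$ is a product of closed, possibly unbounded intervals, one for each feature in a set $\mathcal F$. Each internal node of a tree tests $f<\tau$ for a feature $f$ and a threshold $\tau$, and each leaf carries a value. For a DTE $\mathcal E$, the score $\mathcal E^{\mathsf{raw}}(x)$ is the exact sum of the values of the leaves that $x$ reaches. We set $\mathcal E^{\mathsf{prob}}(x)=1/(1+e^{-\mathcal E^{\mathsf{raw}}(x)})$. The class $\mathcal E(x)$ is $1$ if $\mathcal E^{\mathsf{raw}}(x)\ge0$, and $0$ otherwise. All finite numbers in an instance are rationals written in binary.

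**Neighbourhood.** For $\mathcal S\subseteq\mathcal F$ and $0\le\varepsilon\le\infty$, the set $\mathsf{Nbd}_{\mathcal S,\varepsilon}(v)$ consists of the points $x\in\mathcal X$ that agree with $v$ outside $\mathcal S$ and satisfy $\|x-v\|_\infty\le\varepsilon$.

**Parameterized Complexity.** Unless called randomized, a *reduction* is a deterministic many-one reduction that runs in time $\Phi(k)n^{O(1)}$ and outputs a parameter at most $\Phi(k)$. Clique is W[1]-complete and Hitting Set is W[2]-complete, both with respect to the solution size (Flum & Grohe, 2006). *Sized Subset Sum* asks whether $k$ of the binary integers $a_1,\dots,a_m$, with distinct indices, add up to a target $t$. With parameter $k$, it belongs to W[2] (Lohrey, 2026, Theorem 4.3). As usual, $o(k)$ means $k/\delta(k)$ for a computable, nondecreasing, unbounded $\delta\ge1$.

## 3 Local Sensitivity and Weighted Boxes

**Definition 1** (Local Sensitivity, after Anonymous (2026)). Let $0\le g<1/2$. Two points form a *sensitive pair* if their classes differ, one has $\mathcal E^{\mathsf{prob}}\ge 1/2+g$, and the other has $\mathcal E^{\mathsf{prob}}\le 1/2-g$. An instance $(\mathcal E,\mathcal S,g,v,\varepsilon)$ asks whether $v$ forms a sensitive pair with some $x\in\mathsf{Nbd}_{\mathcal S,\varepsilon}(v)$.

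Throughout, $k=|\mathcal S|\ge1$ is the parameter and $n\ge4$ is the bit size of the instance. We let $p\ge2$ be the least integer such that every feature of $\mathcal S$ has at most $p$ distinct thresholds. REGENUM tries one point in each region cut out by these thresholds, in time $(p+1)^kn^{O(1)}$.

**Definition 2** (Precision). Let $Q$ be the least common denominator of the leaf values. The *precision* of $\mathcal E$ is the least integer $b\ge1$ such that $|Qw|<2^b$ for every leaf value $w$.

Fix an integer $c\ge1$ and a computable function $h\ge1$. We call a quantity *polylogarithmic* if it is at most $h(k)(\log n)^c$. Our results hold for every choice of $c$ and $h$. Leaves in a fixed floating-point format have constant precision. In general, $b=O(n)$.

**Definition 3** (Box Depth). An instance consists of a grid $[P_1]\times\dots\times[P_k]$ with side lengths in unary, boxes $B_1,\dots,B_m$ in the grid, integer weights $w_1,\dots,w_m$, and an integer $t$. A box is a product of intervals. The question is whether some grid point $z$ satisfies
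$$W(z):=\sum_{\lambda=1}^m w_\lambda\,\mathbf 1[z\in B_\lambda]\ \ge\ t.$$

**Lemma 1.** An instance of local sensitivity with precision $b$ and depth $D$ can be turned, in polynomial time, into an equivalent Box Depth instance of dimension $k$. It has at most $n$ boxes, side lengths at most $n$, weights of length at most $b$, and $|t|\le n2^b$. Each box restricts at most $D$ coordinates.

Here the grid points are the regions, and the boxes are the leaves. Appendix A contains complete proofs of all statements whose proofs are omitted or sketched.

## 4 Hardness of Local Sensitivity

W[1]-hardness excludes a constant exponent, but leaves room for a running time such as $p^{\sqrt k}n^{O(1)}$. Our first result excludes every sublinear exponent under the same assumption. Its trees are not of constant depth.

**Theorem 2.** Unless FPT = W[1], local sensitivity cannot be decided in time $\Phi(k)\,p^{o(k)}n^{O(1)}$. This holds even if $g=0$ and all leaf values are $-1$ or $0$.

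*Proof (sketch).* To search for a $\kappa$-clique among $\nu$ vertices, we spell each chosen vertex with $s$ features. Then $k=\kappa s$ and $p\approx\nu^{1/s}$. One tree per pair of chosen vertices checks adjacency. For $s$ large enough in terms of $\kappa$, the factor $p^{o(k)}$ is at most $\Phi(\kappa)\nu$. □

Long leaf values are a second source of hardness, which is present already at depth two.

**Theorem 3.** Sized Subset Sum reduces to local sensitivity for DTEs of depth two. Clique reduces to local sensitivity for DTEs of depth two and precision at most two.

*Proof (sketch).* Trees of depth two can express any function of two discretized features, as in the reductions of Chan (2010) and Anonymous (2026). If feature $i$ selects the index $z_i$, then $-(\sum_i a_{z_i}-t)^2$ is a sum of such functions. It is nonnegative only when the sum equals $t$. □

## 5 Completeness of Local Sensitivity

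We reach Clique through a problem on weighted graphs. A *weighted graph* has its vertices partitioned into $K\ge2$ independent sets $V_1,\dots,V_K$, called *classes*, and has an integer weight on each vertex. A *transversal clique* contains one vertex of each class. Its weight is the sum of its vertex weights. *Zero Clique* asks for a transversal clique of weight $0$, with parameter $K$.

**Removing depth.** The main step replaces a sum over arbitrarily many boxes by a sum of $k^k$ table entries.

**Lemma 4.** Consider a Box Depth instance of dimension $k$, with $m$ boxes and side lengths at most $P$. In time polynomial in its size and in $(2k)^k$, one can build a weighted graph such that:

1. there are $k+k^k$ classes and $(2k)^{O(k)}(m+1)P^2$ vertices;
2. every vertex weight has absolute value at most $\sum_\lambda|w_\lambda|$;
3. the transversal cliques correspond bijectively to the grid points, and the clique of $z$ has weight $W(z)$.

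*Proof (sketch).* Write the coordinates with $k$ digits in base $r\approx P^{1/k}$. An interval is a signed sum of at most $2kr$ conditions, each of which fixes some leading digits. A box is therefore a signed sum of at most $(2kr)^k\le\Phi(k)P$ products of such conditions. Grouping these products by how many digits they fix in each coordinate gives $k^k$ sparse tables. Each table becomes a class, whose vertices certify either an entry or the absence of one. □

**Example 1.** Let $k=2$ and $r=3$. The number $7$ has digits $2,1$. For $z\in[9]$,
$$\mathbf 1[z<7]=\mathbf 1[\lfloor z/3\rfloor=0]+\mathbf 1[\lfloor z/3\rfloor=1]+\mathbf 1[z=6].$$
Every sum of weighted boxes in two dimensions is thus read from four tables. They are indexed by $(z_1,z_2)$, $(\lfloor z_1/3\rfloor,z_2)$, $(z_1,\lfloor z_2/3\rfloor)$ and $(\lfloor z_1/3\rfloor,\lfloor z_2/3\rfloor)$.

**Removing weights.** We first turn the inequality $W(z)\ge t$ into an equation, and then eliminate the weights.

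**Lemma 5.** Let a weighted graph have $K$ classes, and let its weights and an integer $t$ have length at most $L$. In polynomial time, one can build a Zero Clique instance that is positive iff some transversal clique has weight at least $t$. It has $K$ classes and weights of length $L+O(\log K)$.

**Lemma 6.** Fix an integer $c\ge1$. Suppose we are given integers $H\ge1$ and $n\ge4$, and a Zero Clique instance with $K$ classes, $N$ vertices and weights of length at most $H(\log n)^c$. Then an equivalent Clique instance, with parameter at most $K^{2^c}$, can be built in time $\Phi(K,H)(nN)^{O(2^c)}$.

*Proof (sketch).* Guessing carries and squaring divides the length of the weights by about $\log n$. It takes $N$ vertices to at most $nN^2$. After $c$ rounds, the weights are small enough to enumerate. □

We can now state the main theorem.

**Theorem 7.** Let $D\in\{2,3,\dots\}\cup\{\infty\}$. Consider local sensitivity for DTEs of depth at most $D$, with parameter $|\mathcal S|$.

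(i) For polylogarithmic precision, the problem is W[1]-complete.

(ii) For unrestricted precision, the problem and Sized Subset Sum reduce to each other. In particular, the problem lies in W[2].

(iii) For unrestricted precision, the problem is W[1]-hard and has a randomized reduction to Clique. Positive instances are always mapped to positive instances. Negative instances are mapped to negative instances with probability at least $3/4$.

*Proof (sketch).* Theorem 3 gives the lower bounds. Lemmas 1, 4 and 5 reduce the problem to Zero Clique. For (i), apply Lemma 6. For (ii), encode the graph by integers. For (iii), reduce the weights modulo a product of random primes and then apply Lemma 6. □

Consequently, any sublinear exponent would already give a constant exponent.

**Corollary 8.** For local sensitivity with polylogarithmic precision, the following are equivalent:

(a) FPT = W[1];

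(b) the problem is in FPT;

(c) its restriction to depth two is in FPT;

(d) the problem can be decided in time $\Phi(k)\,p^{o(k)}n^{O(1)}$.

*Proof.* Theorem 7(i) makes (a), (b) and (c) equivalent. Clearly (b) implies (d), and (d) implies (a) by Theorem 2. □

## 6 Two Applications

**Contrastive Explanations.** A contrastive explanation (CXp) at $v$ is an inclusion-minimal set of features whose change can alter $\mathcal E(v)$. A CXp of size at most $k$ therefore exists iff some point of the other class differs from $v$ in at most $k$ features. Unlike in local sensitivity, these features must be found, and depth now matters.

**Theorem 9.** Deciding whether there is a CXp of size at most $k$ is W[1]-complete, with respect to $k$, for DTEs of polylogarithmic depth and precision. For unbounded depth it is W[2]-hard, even with precision one.

*Proof (sketch).* For membership, let each of $k$ new coordinates select both a feature and its new value. A leaf of depth $D$ expands into at most $(2D+1)^k$ boxes in these coordinates. By (1), this is at most $\Phi(k)n$, so Section 5 applies. □

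The upper bound is the contribution here. Hardness results of this kind appear in Ordyniak et al. (2024), and we include the short reductions for completeness.

**Depth and Coverage of Boxes.** Since Lemma 4 applies to arbitrary boxes, it also matches the known geometric lower bounds.

**Corollary 10.** For axis-parallel boxes in $\mathbb R^k$ with rational or infinite endpoints, the following problems are W[1]-complete with respect to $k$:

(i) deciding whether some point lies in at least $\ell$ boxes, both in general and for mixed 2-sided orthants;

(ii) deciding whether a designated box contains a point that lies in none of the others.

*Proof.* W[1]-hardness is due to Chan (2010), and to Döring & Tennigkeit (2026, Theorem 1) for the orthants. For membership, cut each axis into the finite endpoints and the open intervals they delimit. Number these pieces in order to obtain a grid. For (i), use weights $1$ and target $\ell$. For (ii), restrict the grid to the designated box, and give the other boxes weight $-1$, with target $0$. Lemmas 4, 5 and 6 now give a reduction to Clique. □

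## 7 Conclusion

Local sensitivity is W[1]-complete from depth two onwards when the leaves have polylogarithmic precision. Unless FPT = W[1], the exponent of region enumeration is optimal up to a constant factor. Our reduction to Clique increases the parameter at least exponentially, so it classifies the problem and is not meant as a practical algorithm.

For arbitrary precision, we have not proved membership in W[1] under deterministic reductions. By Theorem 7(ii), this is exactly the open question of whether Sized Subset Sum lies in W[1]. We also do not know whether Theorem 2 holds at constant depth.

## A Complete Proofs

### Proof of Lemma 1

Let $\mathcal S=\{f_1,\dots,f_k\}$. The thresholds $\tau_1<\dots<\tau_q$ of $f_i$ cut the line into
$$(-\infty,\tau_1),\ [\tau_1,\tau_2),\ \dots,\ [\tau_q,\infty).$$
Intersect these pieces with the interval of values that the neighbourhood allows for $f_i$. Number the nonempty intersections $0,\dots,P_i-1$ from left to right. This maps the neighbourhood onto a grid.

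Discard every leaf whose path disagrees with $v$ on a feature outside $\mathcal S$. For each remaining leaf, the tests on $f_i$ confine $z_i$ to an interval. The leaf is therefore reached exactly on a box that restricts at most $D$ coordinates. Give this box $Q$ times the leaf value as its weight. Then $W(z)$ equals the integer $R(x):=Q\,\mathcal E^{\mathsf{raw}}(x)$ whenever $x$ maps to $z$.

Put $\alpha=(1+2g)/(1-2g)$, $T=\lceil Q\ln\alpha\rceil$ and $T'=\max(T,1)$. A pair is sensitive iff one of its points has $R\ge T$ and the other has $R\le-T'$. There are three cases.

- If $R(v)\le-T'$, take $t=T$.
- If $R(v)\ge T$, negate all weights and take $t=T'$.
- Otherwise the instance is negative, and we take $t=n2^b$.

Since $|W(z)|<n2^b$ everywhere, we may replace $t$ by $\min(t,n2^b)$.

It remains to compute $T$. If $g=0$, then $T=0$. Otherwise we use the following special case of the bounds of Nesterenko & Waldschmidt (1996): there is an absolute constant $C$ such that
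$$|\ln\alpha-\beta|\ge2^{-\ell^C}$$
for all rationals $\alpha>1$ and $\beta$ of bit size at most $\ell$, where $\ell\ge2$. Hence $Q\ln\alpha$ is at distance at least $2^{-n^{O(1)}}$ from the nearest integer. Computing $\ln\alpha$ to polynomially many bits therefore determines $T$. □

### Proof of Theorem 2

Suppose an algorithm runs in time $\Phi(k)p^{k/\delta(k)}n^{O(1)}$. Let $(G,\kappa)$ be a Clique instance with $\kappa\ge2$ and vertex set $\{1,\dots,\nu\}$. Compute the least $s\ge1$ with $\delta(s)\ge\kappa$, and put
$$k=\kappa s,\qquad r=\lceil(\nu+1)^{1/s}\rceil.$$
Then $k/\delta(k)\le s$, $r\ge2$, and $\nu<r^s\le2^s(\nu+1)$.

Take $\kappa$ blocks of $s$ features, each with range $[0,r-1]$. The integer parts of the features in block $i$ are the base-$r$ digits of a number $u_i(x)\in[r^s]$.

For each $i<j$, build a tree that determines the $2s$ digits of blocks $i$ and $j$ one after another, using the thresholds $1,\dots,r-1$. It has $r^{2s}$ leaves, one for each value of $(u_i,u_j)$. The leaf value is $0$ if $u_iu_j$ is an edge of $G$, and $-1$ otherwise. Let $\mathcal S$ contain all features, and set $v=0$, $g=0$ and $\varepsilon=r-1$.

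Since $0$ is not a vertex, $\mathcal E(v)=0$. A point $x$ has class $1$ iff every tree returns $0$, that is, iff $u_1(x),\dots,u_\kappa(x)$ form a clique. Every choice of vertices is spelled by a point of the neighbourhood, so the two instances are equivalent.

The new instance is built in time $\Phi(\kappa)\nu^{O(1)}$, and $p\le r$. Thus
$$p^{k/\delta(k)}\le r^s\le2^s(\nu+1).$$
Both $k$ and $s$ are computable from $\kappa$, so the algorithm puts Clique in FPT. □

### Proof of Theorem 3

Instances with $k\le1$ can be solved directly, so let $k\ge2$. Take features $f_1,\dots,f_k$ with range $[0,m]$, and write $z_i=\lfloor x(f_i)\rfloor$. Let $\mathcal S$ contain all features, and set $v=0$, $g=0$ and $\varepsilon=m$.

Let $\psi:\{0,\dots,m\}^2\to\mathbb Z$, extended by $0$ when an argument is $-1$. Put
$$d_{\alpha\beta}=\psi(\alpha,\beta)-\psi(\alpha-1,\beta)-\psi(\alpha,\beta-1)+\psi(\alpha-1,\beta-1).$$
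By telescoping,
$$\psi(z_i,z_j)=\sum_{\alpha,\beta=0}^m d_{\alpha\beta}\,\mathbf 1[x(f_i)\ge\alpha]\,\mathbf 1[x(f_j)\ge\beta].$$
Each summand is a tree of depth two. Hence any sum of functions of at most two of the $z_i$ is the score of a DTE of depth two, with $(m+1)^2$ trees per function.

For Sized Subset Sum, set $a_0=0$ and use the score
$$-\Big(\sum_{i=1}^k a_{z_i}-t\Big)^2-\mathbf 1[z_1=0]-\sum_{i=1}^{k-1}\mathbf 1[z_i\ge z_{i+1}].$$
After expanding the square, this is a sum of $O(k^2)$ such functions. It is negative at $v$. It is nonnegative iff $1\le z_1<\dots<z_k$ and $\sum_i a_{z_i}=t$.

For Clique on the vertex set $\{1,\dots,m\}$, use the score
$$-\sum_{i<j}\mathbf 1[z_iz_j\text{ is not an edge}].$$
It is negative at $v$, and it is nonnegative iff the $z_i$ form a clique. Here $\psi$ takes values in $\{-1,0\}$, so $|d_{\alpha\beta}|\le2$ and the precision is at most two. □

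### Proof of Lemma 4

*Decomposing intervals.* Put $r=\lceil(P+1)^{1/k}\rceil$. Then $P<r^k\le2^k(P+1)$. Write $\pi_j(z)=\lfloor z/r^j\rfloor$. For $z,u\in[r^k]$, we have $z<u$ iff $z\ne u$ and $z$ has the smaller digit at the highest position where they differ. That position is unique, so
$$\mathbf 1[z<u]=\sum_{j=0}^{k-1}\ \sum_{a=r\pi_{j+1}(u)}^{\pi_j(u)-1}\mathbf 1[\pi_j(z)=a]. \tag{2}$$
The right side has at most $kr$ terms, with distinct pairs $(j,a)$.

For $0\le l\le u\le P$, we have $\mathbf 1[l\le z<u]=\mathbf 1[z<u]-\mathbf 1[z<l]$. By (2), this is a combination of at most $2kr$ indicators $\mathbf 1[\pi_j(z)=a]$, with distinct pairs $(j,a)\in[k]\times[P]$ and coefficients $\pm1$.

*Building tables.* For $J\in[k]^k$, let
$$\pi_J(z)=(\pi_{J_1}(z_1),\dots,\pi_{J_k}(z_k)).$$
Multiply the decompositions of the $k$ sides of a box. This expresses its indicator as a combination of at most
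$$(2kr)^k\le(4k)^k(P+1)$$
indicators $\mathbf 1[\pi_J(z)=a]$, with distinct pairs $(J,a)$ and coefficients $\pm1$. Multiplying by the box weights and collecting equal pairs gives
$$W(z)=\sum_{J\in[k]^k}W_J(\pi_J(z)), \tag{3}$$
where $W_J:[P]^k\to\mathbb Z$ and $|W_J|\le\sum_\lambda|w_\lambda|$. Call the elements of the support $T_J$ of $W_J$ its *keys*. We store only the keys and their values. In total, there are at most $m(4k)^k(P+1)$ keys.

*Certifying a lookup.* A *pattern* for $J$ is one of the following:

- a key $a\in T_J$, which gets weight $W_J(a)$;
- a sequence $(a_1,\dots,a_i)\in[P]^i$, with $1\le i\le k$, that is not a prefix of any key, while $(a_1,\dots,a_{i-1})$ is empty or a prefix of a key. It gets weight $0$.

There are at most $|T_J|+(k|T_J|+1)P$ patterns, and they can be listed from the keys.

Every $y\in[P]^k$ has exactly one pattern as a prefix. If $y$ is a key, it is $y$ itself. Otherwise it is the shortest nonempty prefix of $y$ that is not a prefix of a key. In both cases, the weight of the pattern is $W_J(y)$.

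*The graph.* For each coordinate $i$, take a class $V_i=[P_i]$ with weights $0$. For each $J\in[k]^k$, take a class consisting of the patterns for $J$. Join a pattern $(a_1,\dots,a_\ell)$ for $J$ to $z_i\in V_i$ iff $i>\ell$ or $\pi_{J_i}(z_i)=a_i$. Join any two coordinate vertices from different classes, and any two patterns from different classes.

A choice of one vertex in each $V_i$ is a grid point $z$. A pattern for $J$ is adjacent to all these vertices iff it is a prefix of $\pi_J(z)$. Hence $z$ extends to exactly one transversal clique. By (3), that clique has weight $W(z)$. The size and time bounds follow from the counts above. □

### Proof of Lemma 5

We use two operations, here and below. To *shift by* $s$ is to subtract $s$ from every weight in $V_1$, which lowers the weight of every transversal clique by $s$. The *union* of instances with $K$ classes is their classwise disjoint union, with no edges between different instances. A transversal clique of the union lies in a single instance.

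Shift by $t$, so that the weights have length at most $L+1$. For a transversal clique with weights $w_1,\dots,w_K$, put $S_j=\sum_i\lfloor w_i/2^j\rfloor$. We claim that
$$S_0\ge0\iff S_j\in\{0,\dots,K\}\text{ for some }0\le j\le L+1.$$

The implication from right to left follows from $S_j\le S_0/2^j$. For the converse, take the largest $j\le L+1$ with $S_j\ge0$. If $j=L+1$, every summand is $0$ or $-1$, so $S_j=0$. Otherwise $S_{j+1}<0$, and so $S_j\le2S_{j+1}+K\le K$.

For each $j\in\{0,\dots,L+1\}$ and $s\in\{0,\dots,K\}$, take a copy of the graph with weights $\lfloor w/2^j\rfloor$, and shift it by $s$. The union of these copies is the required instance. □

### Proof of Lemma 6

*One round.* This is the squaring step of Abboud et al. (2014), arranged so that its output is again a Zero Clique instance. Suppose the current instance has $K$ classes, $N$ vertices and weights of length at most $L$. Put
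$$\gamma=\Big\lceil\frac{\log n}{\log(2K+1)}\Big\rceil\le\log n,\qquad B=2^{\lceil L/\gamma\rceil}.$$
Write each weight as $w(u)=\sum_{j<\gamma}w_j(u)B^j$ with $|w_j(u)|\le B-1$, by giving the digits of $|w(u)|$ the sign of $w(u)$.

For a transversal clique $C$, let $s_j=\sum_{u\in C}w_j(u)$. We claim that $C$ has weight zero iff there are integers $e_0,\dots,e_\gamma$ of absolute value at most $K$, with $e_0=e_\gamma=0$, such that
$$s_j+e_j-Be_{j+1}=0\qquad(0\le j<\gamma). \tag{4}$$
Multiplying (4) by $B^j$ and summing gives weight zero. Conversely, if the weight is zero, take
$$e_j=B^{-j}\sum_{i<j}s_iB^i=-\sum_{i\ge j}s_iB^{i-j}.$$
These numbers satisfy (4) and $e_0=e_\gamma=0$. The second expression shows that $e_j$ is an integer. The first shows that $|e_j|\le K$, because $|s_i|\le K(B-1)$.

There are $(2K+1)^{\gamma-1}\le n$ possible sequences $e$. Fix one, and define vectors $y(u)\in\mathbb Z^\gamma$ by
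$$y_j(u)=w_j(u)+\mathbf 1[u\in V_1]\,(e_j-Be_{j+1}).$$
Then $|y_j(u)|\le3KB$. System (4) says that $\sum_{u\in C}y(u)=0$, which is equivalent to
$$\sum_{u\in C}\|y(u)\|^2+\sum_{\substack{\{u,u'\}\subseteq C\\ u\ne u'}}2\langle y(u),y(u')\rangle=0. \tag{5}$$

Keep the old graph, and give each vertex $u$ the weight $\|y(u)\|^2$. For each $i<i'$, add a class with vertex set $V_i\times V_{i'}$, in which $(u,u')$ has weight $2\langle y(u),y(u')\rangle$. The neighbours of $(u,u')$ are $u$ in $V_i$, $u'$ in $V_{i'}$, and all vertices of the remaining classes other than its own.

Each old transversal clique extends uniquely, and its new weight is the left side of (5). The union over all sequences $e$ is therefore an equivalent Zero Clique instance. Its weights have absolute value at most $18\gamma K^2B^2$, so its parameters satisfy
$$K'\le K^2,\qquad N'\le nN^2,\qquad L'\le\frac{2L\log(2K+1)}{\log n}+\log\log n+2\log K+8.$$

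*Iterating.* Let $K$ and $N$ again refer to the original instance. By induction, after $i\le c$ rounds the weights have length at most
$$\Phi(K,H)(\log n)^{c-i}+\log\log n.$$
Here we use $\log\log n\le\log n$ to absorb the second term in the next round. After $c$ rounds, there are $K^*\le K^{2^c}$ classes and at most $(nN)^{2^c}$ vertices. All weights are integers of absolute value at most $\Phi(K,H)\log n$.

By (1), there are at most $\Phi(K,H)n$ ways to prescribe one weight for each class. For each prescription with sum zero, keep only the vertices that have the prescribed weights. The disjoint union of these graphs has a clique of size $K^*$ iff the instance is positive, because the classes are independent sets. □

### Proof of Theorem 7

All the lower bounds follow from Theorem 3. For the upper bounds, apply Lemmas 1, 4 and 5, none of which needs a bound on the depth. In time $\Phi(k)n^{O(1)}$, they give an equivalent Zero Clique instance with
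$$K=k+k^k\text{ classes},\qquad 2\le N\le\Phi(k)n^{O(1)}\text{ vertices},$$
and weights of length at most $L=b+O(\log n+\log K)$.

**(i)** If $b\le h(k)(\log n)^c$, then $L\le\Phi(k)(\log n)^c$. Since $c$ is fixed, Lemma 6 completes a reduction to Clique.

**(ii)** We encode Zero Clique by a sum, in the manner of Abboud et al. (2014). Identify the vertices with $1,\dots,N$. We use integer vectors with these coordinates:

- a *counter* for each class and for each unordered pair of classes;
- a *link* for each ordered pair of distinct classes;
- one coordinate for the weight.

A vertex $u\in V_i$ gives a vector with $1$ in counter $i$, with $u$ in every link $(i,j)$, and with $w(u)$ in the weight coordinate. An edge between $u\in V_i$ and $u'\in V_j$ gives a vector with $1$ in counter $\{i,j\}$, with $-u$ in link $(i,j)$, and with $-u'$ in link $(j,i)$. All other entries are zero. The target has $1$ in each counter and $0$ elsewhere.

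Let $K'=K+\binom K2$. Suppose that $K'$ of the vectors sum to the target. The counters force one vertex per class and one edge per pair of classes. The links force these edges to join the chosen vertices. The last coordinate forces weight zero. Conversely, the vertices and edges of a transversal clique of weight zero sum to the target.

Put $B=K'\max(N,2^L)+2$, and map each vector $y$ to the integer $\sum_jy_jB^j$. A sum of $K'$ vectors minus the target has entries of absolute value below $B$. Such a vector maps to $0$ only if it is zero, since otherwise its lowest nonzero entry would be divisible by $B$. We thus obtain an equivalent Sized Subset Sum instance with parameter $K'$. Membership in W[2] follows from Lohrey's theorem.

**(iii)** Let $M$ be the least power of two with $M\ge N(L+K)$. List the first $M$ primes, which takes time polynomial in $M$. Draw $K+2$ of them independently and uniformly, and let $q$ be their product.

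A nonzero clique weight has absolute value below $K2^L$, so it has fewer than $L+K$ distinct prime divisors. It is therefore divisible by $q$ with probability at most $N^{-(K+2)}$. There are at most $N^K$ transversal cliques. Hence, with probability at least $1-N^{-2}\ge3/4$, the number $q$ divides no nonzero clique weight. It always divides a weight of zero.

Replace each vertex weight by its residue in $[q]$. The old weight of a clique is divisible by $q$ iff its new weight is $jq$ for some $j\in[K]$. Take the union of the $K$ instances obtained by shifting by these values. Its weights have length $O(K\log M)\le\Phi(k)\log n$. Lemma 6, with $c=1$, completes the reduction. □

### Proof of Theorem 9

*Membership.* We may assume $1\le k\le|\mathcal F|$, adding unused features if necessary. Apply the construction of Lemma 1 with $\mathcal S=\mathcal F$, $\varepsilon=\infty$ and $g=0$. Let $z^*$ be the grid point of $v$. A feature that stays in the same piece can keep its value in $v$. The question is therefore whether $W(z)\ge t$ for some $z$ that differs from $z^*$ in at most $k$ coordinates.

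Let $Y=\{(i,a):i\in\mathcal F,\ a\in[P_i]\}$, ordered lexicographically. Call $y\in Y^k$ *valid* if its entries name $k$ distinct features. A valid $y$ describes the point $z$ with $z_i=a$ for each entry $(i,a)$, and with $z_i=z_i^*$ elsewhere. Since $a=z_i^*$ is allowed, these are exactly the points under consideration.

Take a box $B=\prod_iI_i$, and let $A$ be the set of coordinates it restricts. Then $|A|\le D$, where $D$ is the depth. For $i\in A$ and $\eta\in Y$, put
$$\sigma_i=\mathbf 1[z_i^*\in I_i],\qquad \Delta_i(\eta)=\mathbf 1[\eta\in\{i\}\times I_i]-\sigma_i\,\mathbf 1[\eta\in\{i\}\times[P_i]].$$
Both sets in the definition of $\Delta_i$ are intervals of $Y$. For valid $y$,
$$\mathbf 1[z\in B]=\prod_{i\in A}\Big(\sigma_i+\sum_{j=1}^k\Delta_i(y_j)\Big).$$

Expand this product. For $i\ne i'$ we have $\Delta_i(y_j)\Delta_{i'}(y_j)=0$, so we need only list the terms that use each index $j$ at most once. In such a term, each $j$ is either unused, or selects some $i\in A$ and one of the two summands of $\Delta_i$. There are thus at most $(2D+1)^k$ terms. Each is the indicator of a box in $Y^k$, with a coefficient in $\{0,\pm1\}$. Since $D\le h(k)(\log n)^c$, inequality (1) bounds the number of terms by $\Phi(k)n$.

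Expand every weighted box in this way, and let $M$ be the sum of the absolute values of the resulting weights. For each $j<j'$ and each feature $i$, add the box on which both $y_j$ and $y_{j'}$ name $i$, with weight $-(M+|t|+1)$. Valid points keep their value, and invalid points have value below $t$.

This is an equivalent Box Depth instance of dimension $k$ and size $\Phi(k)n^{O(1)}$. Its numbers have length at most $\Phi(k)(\log n)^c$. Lemmas 4, 5 and 6 reduce it to Clique.

*Hardness.* In both reductions, features range over $[0,1]$ and $v=0$. Call a feature *on* if its value is at least $1/2$.

For Clique with $k\ge2$, take one feature per vertex. For each edge, take a tree of depth two that returns $1$ if both endpoints are on, and $0$ otherwise. Add $\binom k2$ constant trees of value $-1$. Changing at most $k$ features can make the score nonnegative iff the graph has a $k$-clique.

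For Hitting Set with a nonempty family of sets, take one feature per element. For each set, take a tree that tests its elements in turn. It returns $0$ as soon as one is on, and $-1$ if none is. Changing at most $k$ features can make the score nonnegative iff there is a hitting set of size at most $k$. □
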